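\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\tD}{\mathsf{D}}

\title{On the Exponential Cost of Length Normalization\\ in Policy Optimization with Outcome Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Relative Policy Optimization (GRPO) divides the gradient of each response by its length, and Dr.\ GRPO does not. A recent single-step analysis presents the two as equally legitimate ends of a tradeoff, joined by the weights $f_\alpha(L)=L^{\alpha-1}$. We analyze the whole training run of the sampled algorithm, for tabular autoregressive softmax policies with a binary verifier, and prove an \emph{exponential separation}. Dr.\ GRPO reaches accuracy $1-\eps$ on every task in time polynomial in the number of logits, $1/\eps$ and the inverse initial accuracy. For every $\alpha<1$, there is a task on which training starts at $99\%$ accuracy, falls to $\exp(-L^{\Omega(1)})$, and stays there for $\exp(L^{\Omega(1)})$ iterations. This happens for every group size and every learning rate at most one. For GRPO, two response lengths, $L$ and about $2.01L$, suffice. We also prove that every length weighting eventually converges to accuracy one, almost surely and at any constant learning rate. Length normalization therefore leaves the limiting accuracy unchanged, while turning a polynomial-time method into an exponential-time one.
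\end{abstract}

\section{Introduction}

GRPO \citep{shao} is a standard method for training language models against a verifier. It samples a group of responses, compares their rewards, and weights the gradient of a response of length $L$ by $1/L$. \citet{liu} observed that this weight biases the update, and removed it in Dr.\ GRPO. \citet{ding} replied that no length weight is both unbiased and length-invariant. They placed the two methods at the ends of the family $f_\alpha(L)=L^{\alpha-1}$, $\alpha\in[0,1]$, and suggested a smaller $\alpha$ when lengths vary widely. Their analysis concerns one update, and they leave multi-step dynamics open.

The choice between the methods depends on those dynamics. Every positive length weight still rewards each correct response and penalizes each incorrect one, so the bias might be harmless for a sufficiently expressive policy. It is known that the weights distort updates on shared prefixes \citep{fontana}, and that the return can dip before it recovers \citep{schwab}. We ask how deep the loss can be, how long it can last, and whether recovery is guaranteed.

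\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Main Result (Informal).} For tabular autoregressive policies with outcome rewards, every length weighting eventually reaches perfect accuracy. Within the family $f_\alpha$, only Dr.\ GRPO always gets close to it in polynomial time. Every other member can unlearn an almost solved task and then remain stuck for exponentially long.}}
\end{center}

Here and below, ``exponential'' means exponential in a fixed power of the size of the task. We prove three results.
\begin{itemize}[nosep,leftmargin=1.5em]
\item Any fixed ratio above $1$ between the weights of two long responses allows a collapse from nearly perfect to nearly zero accuracy. Any ratio above $2$ allows an exponentially deep and exponentially long collapse (Theorem~\ref{thm:main}).
\item Constant weights give a polynomial bound on every task and make collapse unlikely (Theorem~\ref{thm:dr}). This separates $\alpha=1$ from every $\alpha<1$ (Corollary~\ref{cor:sep}).
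\item Every weighting converges almost surely with logarithmic regret, and for small steps exponential time always suffices (Theorem~\ref{thm:conv}).
\end{itemize}

\section{Preliminaries}

\paragraph{Token-level MDP.}
Fix a prompt. A \emph{task} is a finite rooted tree of prefixes. Its leaves are the responses $o$, with length $|o|$ and reward $R(o)\in\{0,1\}$, and both rewards occur. A \emph{fork} is a prefix with at least two children. At other prefixes the next token is forced. At a fork $s$ the policy is $\pi(a\mid s)\propto e^{\theta(s,a)}$. Let $N$ be the number of logits and $H\le N$ the largest number of forks on one response.

Let $d(s)$ be the probability of reaching $s$, and let $q(s)=\Pr(R=1\mid s)$. The \emph{accuracy} is $p=q(\mathrm{root})$. We write $p_t$ for its value at iteration $t$, and $t_\eps=\min\{t:p_t\ge1-\eps\}$.

\paragraph{Policy gradient.}
The score $S(o)=\nabla_\theta\log\pi(o)$ has $(s,a)$ coordinate
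\[
\mathbf 1[o\text{ passes }sa]-\pi(a\mid s)\,\mathbf 1[o\text{ passes }s].
\]
Hence $\|S(o)\|^2\le2H$. The coordinates at each fork sum to zero, so we may assume that the logits at each fork sum to zero throughout training.

\paragraph{Unified framework.}
Fix a weight $f:\mathbb N\to(0,\infty)$, a group size $G\ge2$ and a learning rate $\eta>0$. An iteration draws independent responses $o_1,\dots,o_G$, with mean reward $\hat p$, and makes the update
\begin{equation}\label{eq:alg}
\Delta\theta=\frac\eta G\sum_{i=1}^G f(|o_i|)\,A_i\,S(o_i).
\end{equation}
The advantage $A_i$ is either $R(o_i)-\hat p$ or this quantity divided by $\sqrt{\hat p(1-\hat p)}$, with $0/0=0$. \emph{All our results hold for both choices.} GRPO has $f(L)=1/L$ and Dr.\ GRPO has $f\equiv1$. The update is on-policy, so clipping is inactive, and there is no KL term.

\paragraph{Mean update.}
Only \emph{mixed} groups, with $0<\hat p<1$, move the policy. Write $\Delta\theta=hg$. Here $g$ is the average of $f(|o|)S(o)$ over the correct samples minus its average over the incorrect samples, and $h$ is $\eta\hat p(1-\hat p)$ or $\eta\sqrt{\hat p(1-\hat p)}$. Expectations of one-step quantities are conditional on the past. We have
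\begin{equation}\label{eq:h}
h\le\eta/2,\qquad \eta\,p(1-p)/2\le\E h\le\eta\sqrt p .
\end{equation}
Given $\hat p\in(0,1)$, the two kinds of samples have laws $\pi(\cdot\mid R=1)$ and $\pi(\cdot\mid R=0)$. Define
\[
r(o)=f(|o|)\Big(\frac{R(o)}p-\frac{1-R(o)}{1-p}\Big),\qquad Q(s)=\E[r\mid s].
\]
Then $\E[g\mid\hat p]=\E_\pi[rS]$, that is,
\begin{equation}\label{eq:drift}
\E[\Delta\theta(s,a)\mid\hat p]=h\,d(sa)\big(Q(sa)-Q(s)\big).
\end{equation}
The mean update is thus a policy gradient for an effective reward $r$ that changes with the current accuracy.

\section{Main Result: Collapse Theorem}

\begin{theorem}[Collapse under length weighting]\label{thm:main}
Fix $\kappa>1$ and $\eps\in(0,1/4)$, and let $n\ge n_0(\kappa,\eps)$. Suppose that two lengths $L_1,L_2\ge n^{23}$ satisfy
\[
\kappa\le f(L_1)/f(L_2)\le n .
\]
Then there are a task and an initial policy with the following properties. All forks are binary, $H\le n^{23}$, $N\le n^{24}$, and every response has length $L_1$ or $L_2$. Every initial token probability is at least $n^{-24}$, and $p_0\ge1-3\eps$. For every $G\ge2$ and every $\eta$ with $\eta f(L_1)\le n^{-50}$, with probability at least $1-2^{-n/5}$ there is an iteration $t^*$ such that:
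\begin{enumerate}[label=(\alph*),nosep]
\item $p_t<1-\eps$ for all $t\le t^*$, and $p_{t^*}\le\eps$;
\item if $\kappa>2$, then $p_t\le2^{-n}$ for $t^*\le t\le t^*+2^{n/4}$. In particular, $t_\eps>2^{n/4}$.
\end{enumerate}
\end{theorem}

\paragraph{Notation and setup.}
Rescale $f$ and $\eta$ so that $f(L_2)=1$ and $f(L_1)=\bar\kappa\in[\kappa,n]$. Then $\eta\le n^{-50}$. In this section, $c,C>0$ and all implied constants depend only on $\kappa$ and $\eps$.

A \emph{type} is a triple $X=(q,u,w)$ with $u,w\in(1,\kappa)$. It describes a subtree of accuracy $q$ whose correct responses have mean weight $u$ and whose incorrect responses have mean weight $w$. At overall accuracy $p$, the value $Q$ of this subtree is
\[
r_X(p)=\frac{qu}p-\frac{(1-q)w}{1-p}.
\]
We say that $X'=(q',u',w')$ \emph{overtakes} $X$, written $X\prec X'$, if $r_{X'}(p)>r_X(p)$ on the closed interval between $q$ and $q'$. Put $\gamma(X'\mid X)=r_{X'}(q)-r_X(q)$. Then
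\begin{equation}\label{eq:signs}
X\prec X'\quad\Longrightarrow\quad\gamma(X'\mid X)>0>\gamma(X\mid X').
\end{equation}
To treat low accuracies, let $zX=(zq,u,w)$, and for $z\in[0,1]$ define
\[
r^z_X(p)=\frac{qu}p-\frac{(1-zq)w}{1-zp}\qquad(p,q>0;\ zp,zq<1).
\]
For $z>0$ this equals $r_{zX}(zp)$. Define $\prec_z$ from $r^z$ in the same way as $\prec$.

\begin{proof}
We build a relay of subtrees, each of which takes the probability mass from its predecessor. Steps 1--3 give the construction. Steps 4--7 show that the sampled algorithm follows it.

\medskip\noindent\textbf{Step 1: Overtaking can follow any path of types.}

We claim the following for $z\in\{0,1\}$. \emph{Every neighborhood of a smooth path of types contains a finite chain $X_0\prec_z\dots\prec_zX_m$ with the same endpoints as the path.}

Use the coordinates
\[
\lambda=\log\frac q{1-zq},\qquad V=u-w,\qquad\mu=(1-zq)u+zqw .
\]
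The differential of $X\mapsto r^z_X(p)$, evaluated at $p=q$, is $dV+\mu\,d\lambda$. Given a path parametrized by $s\in[0,1]$, take a small $\rho>0$ and $K\in2\pi\mathbb N$, and set
\[
\tilde\lambda=\lambda+\rho\sin Ks,\qquad
\tilde\mu=\mu-\rho+\rho\cos Ks,\qquad
\tilde V=V-\rho(\mu-\rho)\sin Ks-\tfrac{\rho^2}4\sin2Ks .
\]
This path has the same endpoints and stays within $O(\rho)$ of the original. Differentiation gives $\tilde V'+\tilde\mu\tilde\lambda'=\rho^2K/2+O(1)$, which is positive for large $K$. By uniform continuity, $\partial_sr^z_{\tilde X(s)}(p)>0$ whenever $p$ is close enough to $\tilde q(s)$. A fine partition of $[0,1]$ gives the chain.

\medskip\noindent\textbf{Step 2: A relay and its schedule.}

A \emph{relay} is a binary tree whose leaves, from left to right, carry types $X_0\prec\dots\prec X_M$ and durations $T_0,\dots,T_M>0$. Fork $j\in\{1,\dots,M\}$ is the last common ancestor of leaves $j-1$ and $j$. Let $[a_j,b_j]$ be the set of leaves below it.

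In the intended \emph{phase} $i$, forks $j\le i$ point right and forks $j>i$ point left, so the policy selects leaf $i$. For this deterministic choice of directions, the quantity
\[
U_j=d(\text{fork }j)\,\big(Q(\text{right child})-Q(\text{left child})\big)
\]
equals
\[
v_{ji}=\begin{cases}\gamma(X_j\mid X_i),&a_j\le i<j,\\-\gamma(X_{j-1}\mid X_i),&j\le i\le b_j,\\0,&\text{otherwise.}\end{cases}
\]
We require each fork to \emph{wait} for its turn and then to \emph{hold} its new direction:
\begin{equation}\label{eq:wh}
\sum_{l=i}^{j-1}v_{jl}T_l\ge c\quad(a_j\le i<j),\qquad\qquad
\sum_{l=j}^{i}v_{jl}T_l\ge c\quad(j\le i\le b_j).
\end{equation}

\emph{A module that halves the accuracy.} Suppose that $\kappa>2$. Choose $u_0,w_0,w_1\in(1,\kappa)$ with $w_0-u_0>w_1$. Work first at $z=0$, with
\[
\tA=(1,u_0,w_0),\quad\tB=(1,u_0,w_1),\quad\tC=(\kappa,w_0,w_0),\quad\tD_0=(\kappa^2,u_0,w_0).
\]
At every $p$ we have $r^0_\tA<r^0_\tB$ and $r^0_\tA<r^0_\tC<r^0_{\tD_0}$. On $[1,\kappa]$ we have $r^0_\tC-r^0_\tB\ge w_1-u_0/\kappa>0$. Thus $\tA\prec_0\tB\prec_0\tC\prec_0\tD_0$. Step 1 gives a chain
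\[
\tD_0\prec_0\tD_1\prec_0\dots\prec_0\tD_m=(\tfrac12,u_0,w_0)
\]
whose members all satisfy $w-u\ge w_1+2\sigma$, for some constant $\sigma>0$. The module is the tree
\[
\big((\tB,\tC),\ (\tD_0,(\tD_1,(\dots,\tD_m)))\big).
\]
It is the right child of an \emph{outer} fork, whose left subtree has $\tA$ as its last leaf. Give $\tB$, $\tC$ and $\tD_m$ duration $1$. Choose the durations of $\tD_{m-1},\dots,\tD_0$ in this order, each sufficiently large compared with those already chosen. Make the duration of $\tD_0$ at least $6\kappa/\sigma$.

For a fork inside the module, every term in a wait sum is positive. This follows from \eqref{eq:signs} and from $\gamma(\tD_0\mid\tB)>\gamma(\tC\mid\tB)$. The first term in each hold sum is positive and dominates the later terms. For the outer fork, the hold terms of $\tB,\tC,\tD_0$ are positive, and that of $\tD_0$ dominates the later ones. By continuity, these finitely many strict inequalities and the overtaking relations hold with a uniform margin for all $z\in[0,z_0]$, where $z_0\le\eps/2$ is a small constant. We also take $z_0$ so small that every scaled accuracy $q$ in the module satisfies $q\le1/2$ and $w_1/(1-q)\le w_1+\sigma$.

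\emph{The whole relay.} Let $z_k=2^{-k}z_0$. Module $0$ is a chain from $(1-2\eps,u_0,w_0)$ to $z_0\tA$ with all accuracies below $1-3\eps/2$, given by Step 1 with $z=1$. Arrange it as $(((X_0,X_1),X_2),\dots)$ with rapidly increasing durations. Each of its wait sums is dominated by its positive last term, and each of its hold sums is a single positive term.

For $k=1,\dots,n$, module $k$ is the module above scaled by $z_{k-1}$, so it ends with $z_k\tA$. Attach it as the right child of a new root, whose left child is the tree built so far.

It remains to check that the outer forks wait. For any $X=(q,u,w)$,
\[
\gamma(z_k\tB\mid X)\ge w-u-\frac{w_1}{1-q}.
\]
This is at least $\sigma$ for $z_0\tA$ and the scaled $\tD_i$, at least $-3\kappa$ for the scaled $\tB$ and $\tC$, and at least $-C$ on module $0$. Take the last duration in module $0$ large enough. Then every nonempty final segment of every earlier module contributes at least $\sigma$ to the wait sum. This proves \eqref{eq:wh}.

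If $\kappa\le2$, use module $0$ alone, with $z_0=\eps/2$ and any $u_0,w_0\in(1,\kappa)$.

In both cases $M=O(n)$, each module has $O(1)$ leaves, $c\le T_i\le C$, and $|v_{ji}|\le C$. Accuracies in module $k$ are of order $2^{-k}$, and all overtaking inequalities have margin at least $c$. Define the planned positions
\[
y_{ji}=\sum_{l<i}v_{jl}T_l-\sum_{l<j}v_{jl}T_l .
\]
By \eqref{eq:wh},
\begin{equation}\label{eq:plan}
y_{ji}\le-c\quad(i<j),\qquad y_{jj}=0,\qquad y_{ji}\ge c\quad(i>j).
\end{equation}

\medskip\noindent\textbf{Step 3: The task and the initial policy.}

Replace each relay leaf, of type $(q,u,w)$, by a path of three blocks of $n^{22}$ forks each. At each of these \emph{path forks}, one token continues and the other exits. Exits from the three blocks have (reward, length) equal to $(0,L_1)$, $(0,L_2)$ and $(1,L_1)$, respectively. The end of the path has $(1,L_2)$. Forced tokens pad each response to its length. We give the four outcomes the probabilities
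\[
(1-q)\frac{w-1}{\bar\kappa-1},\qquad(1-q)\frac{\bar\kappa-w}{\bar\kappa-1},\qquad q\,\frac{u-1}{\bar\kappa-1},\qquad q\,\frac{\bar\kappa-u}{\bar\kappa-1},
\]
which realize the type. They prescribe a probability $e^{-\Lambda}$ of passing through each block, with $c/n\le\Lambda\le Cn$. Give each fork of that block the continuation probability $\exp(-\Lambda n^{-22})$.

Suppose that the logit difference at every path fork changes by at most $n^{-7}$. Since $\xi\mapsto\log\log(1+e^\xi)$ is $1$-Lipschitz, each $\Lambda$ changes by a factor $1+O(n^{-7})$. Each of the four outcome probabilities then changes by a factor $1+O(n^{-6})$.

At relay fork $j$, let $\xi_j$ be the right logit minus the left logit, and let $x_j$ be the probability of going right. Put $Y_j=\xi_j+\sinh\xi_j$. Then
\begin{equation}\label{eq:Y}
\frac{dY_j}{d\xi_j}=\frac1{2x_j(1-x_j)},\qquad\frac1{4|Y_j|+2}\le\min(x_j,1-x_j)\le\frac1{|Y_j|}.
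\end{equation}
Initialize $Y_j=n^{10}y_{j0}$, which is $O(n^{11})$. The stated bounds on $H$, $N$ and the token probabilities follow.

\medskip\noindent\textbf{Step 4: Velocities near the plan.}

Let the \emph{clock} $\tau$ be the sum of $h$ over past iterations. Phase $0$ starts at once. Phase $i<M$ ends, and phase $i+1$ starts, when $Y_{i+1}\ge n^5$. Call a state in phase $i$ \emph{regular} if:
\begin{itemize}[nosep,leftmargin=1.5em]
\item $Y_j\ge n^5/2$ for $j\le i$, and $Y_j\le-n^5/2$ for $j\ge i+2$;
\item the logit difference at every path fork is within $n^{-7}$ of its initial value;
\item $\tau\le n^{12}$, and $|Y_j|\le n^{13}$ for all $j$.
\end{itemize}
Let $q_l$ be the accuracy of $X_l$. Put $\bar p=(1-x_{i+1})q_i+x_{i+1}q_{i+1}$, or $\bar p=q_M$ if $i=M$. We claim that in a regular state
\begin{align}
&p=(1+O(n^{-4}))\,\bar p,\qquad U_j=O(1)\text{ for all }j,\label{eq:v1}\\
&U_{i+1}\ge c\quad\text{if }i<M,\label{eq:v2}\\
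&U_j=v_{ji}+O(n^{-4})\text{ for all }j\quad\text{if }i<M\text{ and }Y_{i+1}\le-n^5/2.\label{eq:v3}
\end{align}

Call a turn \emph{unlikely} if it goes left at a fork $j\le i$ or right at a fork $j\ge i+2$. By \eqref{eq:Y}, its probability is at most $2n^{-5}$. The accuracy is a sum over relay leaves, weighted by products of turn probabilities. Likewise, $U_j$ is a signed sum of leaf values, weighted by these products with the factor at fork $j$ omitted.

Suppose that leaf $l$ lies $b$ modules before leaf $i$, with $b=0$ for the same or a later module. Then $q_l/q_i=O(2^b)$, and the route to $l$ makes at least $b$ unlikely turns at outer forks. A product that contains an unlikely factor therefore contains at least $\max(1,b-1)$ of them. Multiplied by $1+q_l/q_i$, such a product is
\[
O\big(2^b(2n^{-5})^{\max(1,b-1)}\big)=O(n^{-5}).
\]
There are $O(n)$ such products. At most four products contain no unlikely factor. They have $b\le1$, and each changes by $O(n^{-4})$ if all unlikely turns are given probability zero.

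Together with the last estimate on outcome probabilities in Step 3, this first gives the estimate for $p$, and hence $p<1-\eps$. It then shows that $U_j$ is within $O(n^{-4})$ of its value for exact types and no unlikely turns, and that this value is bounded. For $j=i+1$ the value is $r_{X_{i+1}}(\bar p)-r_{X_i}(\bar p)\ge c$. If $x_{i+1}\le2n^{-5}$, the value is $v_{ji}+O(n^{-5})$. This proves the claim. The initial state is regular, with $x_1=O(n^{-10})$, so $p_0\ge1-3\eps$.

\medskip\noindent\textbf{Step 5: Sampling noise and the path forks are negligible.}

Stop the process at its first irregular state. Consider a binary fork with logit difference $\xi$, whose children have probabilities $x,1-x$ and values $Q_1,Q_0$. By \eqref{eq:drift},
\[
\E[\Delta\xi\mid\hat p]=2h\,d\,x(1-x)(Q_1-Q_0),\qquad|\Delta\xi|\le4nh .
\]
At a path fork, let $x=O(n^{-21})$ be the exit probability. The continuing child satisfies $d(1-x)|Q_0|\le\E|r|\le2n$. An incorrect exit satisfies $d|Q_1|\le n/\eps$. A correct exit satisfies $d|Q_1|\le n$, because all responses below its fork are correct and so $d\le p$. The mean increment is therefore $O(hn^{-20})$, and these increments sum to $O(n^{-8})$.

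At a relay fork, \eqref{eq:Y} and Taylor's formula show that $\Delta Y_j$ is the sum of $hU_j$, a martingale increment of size $O(n^{14}h)$, and a remainder $O(n^{15}h^2)$. Up to the stopping time, $\sum h^2=O(\eta n^{12})=O(n^{-38})$.

Reveal $\hat p$ before the responses at each iteration, so that $h$ is predictable. The squared bounds on the martingale increments sum to $O(n^{-10})$ for $Y_j$, and to $O(n^{-36})$ at a path fork. Apply the maximal Azuma--Hoeffding inequality and a union bound. With probability at least $1-2^{-n}$, up to and including the stopping time, every path fork has moved by $O(n^{-8})$ and
\begin{equation}\label{eq:ode}
\Big|Y_j-n^{10}y_{j0}-\sum hU_j\Big|\le1\quad\text{for all }j,
\end{equation}
where the sum is over past iterations. We work on this event.

\medskip\noindent\textbf{Step 6: Timing errors do not amplify.}

Let $\tau_i$ be the clock at the start of phase $i$. For a completed phase $l$, let $e_l=\tau_{l+1}-\tau_l-n^{10}T_l$. We prove by induction on $i<M$ that throughout phase $i$, including its endpoint,
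\begin{equation}\label{eq:track}
Y_j=n^{10}y_{ji}+v_{ji}(\tau-\tau_i)+O(n^9)\quad\text{for all }j.
\end{equation}
We use the induction hypothesis only to know that each phase $l\le i$ starts with $|Y_{l+1}|\le n^{10}(|y_{l+1,l}|+1)$. Thus the constants will not grow with $i$.

By \eqref{eq:v2} and \eqref{eq:ode}, each of these phases takes clock time $O(n^{10})$, of which $O(n^5)$ is spent with $Y_{l+1}>-n^5/2$. Use \eqref{eq:v1} during that part and \eqref{eq:v3} during the rest. Summing over $O(n)$ phases gives
\begin{equation}\label{eq:raw}
Y_j=n^{10}y_{ji}+v_{ji}(\tau-\tau_i)+\sum_{l<i}v_{jl}e_l+O(n^7).
\end{equation}
At the start of phase $j$ we have $Y_j=n^5+O(1)$. Since $y_{jj}=0$, it follows that
\begin{equation}\label{eq:tri}
\sum_{l<j}v_{jl}e_l=O(n^7)\qquad(1\le j\le i).
\end{equation}
For the forks inside one module, \eqref{eq:tri} is a triangular system of bounded size, with diagonal entries $v_{j,j-1}\ge c$. Its unknowns are the errors of the phases of that module other than the last. All these errors are therefore $O(n^7)$.

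Let $e^*_k$ be the error of the last phase of module $k$. For $l\le k$, direct calculation gives $\gamma(z_k\tB\mid z_l\tA)=\sigma_l+2^{l-k}\beta_l$, where
\[
\sigma_l=w_0-u_0-\frac{w_1}{1-z_l}\ge\sigma,\qquad\beta_l=u_0+\frac{z_lw_1}{1-z_l}\in[1,C].
\]
Put $F_k=\sum_{l\le k}2^{l-k}\beta_le^*_l$ and $F_{-1}=0$. For the outer fork of module $k+1$, equation \eqref{eq:tri} reads
\[
\sum_{l\le k}\sigma_le^*_l+F_k=O(n^8).
\]
Subtract consecutive equations and use $F_k=\frac12F_{k-1}+\beta_ke^*_k$. We obtain
\[
(\sigma_k+\beta_k)e^*_k=\tfrac12F_{k-1}+O(n^8),\qquad
F_k=\frac12\Big(1+\frac{\beta_k}{\sigma_k+\beta_k}\Big)F_{k-1}+O(n^8).
\]
The last multiplier is at most $1-c$. Hence $F_k$ and $e^*_k$ are $O(n^8)$, uniformly in $k$. Substitution into \eqref{eq:raw} proves \eqref{eq:track}.

We next show that regularity cannot fail in a phase $i<M$. Taking $j=i+1$ in \eqref{eq:track} gives $\tau-\tau_i\le n^{10}T_i+O(n^9)$. For $j\notin\{i,i+1\}$, the value $Y_j$ is then within $O(n^9)$ of the interval between $n^{10}y_{ji}$ and $n^{10}y_{j,i+1}$. By \eqref{eq:plan}, it has the required sign and magnitude at least $cn^{10}$.

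For $j=i$, first let $\tau-\tau_i\le n^{10}T_i/2$. Then $Y_{i+1}\le-cn^{10}$, so \eqref{eq:v3} gives $U_i>0$, and \eqref{eq:ode} gives $Y_i\ge n^5-2$. Later in the phase, \eqref{eq:track} gives $Y_i\ge cn^{10}$. Finally, $\tau$ and all $|Y_j|$ are $O(n^{11})$, and the path forks were controlled in Step 5.

\medskip\noindent\textbf{Step 7: The policy is stuck.}

For fixed $n$, the accuracy in regular states is bounded away from $0$ and $1$. Mixed groups therefore keep occurring, and each advances the clock by at least $\eta/(2G)$. So phase $M$ almost surely begins, at some iteration $t^*$. Equation \eqref{eq:v1} gives (a).

Now let $\kappa>2$. At $t^*$ every $Y_j$ is at least $n^5$. By \eqref{eq:v1} and \eqref{eq:ode}, the state remains regular for at least one more unit of clock time. In regular states of phase $M$ we have $p\le2z_n\le2^{-n}$, so $\E h\le2^{-n/2}$ by \eqref{eq:h}. By Markov's inequality, the stopped clock advances by one unit within $2^{n/4}$ iterations with probability at most $2^{-n/4}$. Since $2^{-n}+2^{-n/4}\le2^{-n/5}$, this proves (b).
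\end{proof}

\paragraph{Illustrative example.}
With $\kappa=3$, the type $(0.4,2,1.5)$ overtakes $(0.5,2,2.5)$. It is less accurate, but its errors carry less weight, which under GRPO means that they are longer. Bounded weights allow only a bounded amount of such trading in one direction. Step 1 shows that the weights can return to their starting values while restoring only part of the accuracy, so the trade can be repeated.

\paragraph{Scope of the theorem.}
The task does not depend on $\eta$ or $G$, so neither smaller steps nor larger groups prevent the collapse. The verifier is exact, and the policy class comes arbitrarily close to perfect accuracy. Forced tokens are only a convenience. The padding may consist of free tokens with their own logits, provided that they affect neither reward nor length, since the logits studied above then evolve in the same way.

\begin{remark}[Where the number 2 enters]
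At low accuracy, a subtree with no useful answers and with errors of weight near $1$ has value about $-1$. The current policy has value $u-w$, which can approach $1-\kappa$. When $\kappa>2$, the useless subtree can gain probability. This is what lets the later modules wait without being suppressed.
\end{remark}

\section{Corollaries and Analysis}

\subsection{Dr.\ GRPO Converges in Polynomial Time}

\begin{theorem}[Constant weights]\label{thm:dr}
Let $f\equiv1$ and $\eta\le1/(76H^2N)$. For every task, initial policy and $G\ge2$, and all $\eps,\rho\in(0,1)$,
\[
\E\,t_\eps\le\frac{16N}\eta\Big(\frac1{p_0}+\frac1\eps\Big),\qquad
\Pr\big(p_t\le\rho\text{ for some }t\big)\le\frac{1-p_0}{p_0}\cdot\frac\rho{1-\rho}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=\log\frac p{1-p}$. For a mixed group, $\E[g\mid\hat p]=\E[S\mid R=1]-\E[S\mid R=0]=\nabla\lambda$. Along a response, $q(s)$ is a martingale that ends at $R$. Therefore
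\[
\sum_{s,a}q(sa)\frac{\partial p}{\partial\theta(s,a)}=\sum_{s,a}d(sa)\big(q(sa)-q(s)\big)^2=p(1-p).
\]
By Cauchy--Schwarz, $\|\nabla\lambda\|^2\ge1/N$ at every policy.

Both $\|g\|^2$ and $\|\nabla\lambda\|^2$ are at most $8H$. The matrix
\[
\nabla^2\log p=\E[\nabla^2\log\pi(o)\mid R=1]+\operatorname{Cov}(S\mid R=1)
\]
has eigenvalues in $[-1,2H]$, and so does $\nabla^2\log(1-p)$. Thus $\|\nabla^2\lambda\|\le3H$. The increment $\Delta$ of $\lambda$ consequently satisfies $|\Delta|\le8Hh\le1/2$ and
\[
\E[\Delta-\Delta^2\mid\hat p]\ge\frac hN-12H^2h^2-64H^2h^2\ge\frac h{2N}.
\]
Since $e^{-\Delta}\le1-\Delta+\Delta^2$, the process $e^{-\lambda_t}$ is a nonnegative supermartingale. Its maximal inequality gives the second claim.

Next, $\sinh(\lambda+\Delta)-\sinh\lambda\ge(\Delta-\Delta^2)\cosh\lambda$, and $\cosh\lambda\ge1/(4p(1-p))$. By \eqref{eq:h}, $\sinh\lambda_t$ increases in conditional mean by at least $\eta/(16N)$ per iteration. It starts above $-1/p_0$. If $t_\eps>0$, it is at most $1/\eps$ up to and including $t_\eps$. Optional stopping gives the first claim.
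\end{proof}

\subsection{Separation Along the Tradeoff Spectrum}

\begin{corollary}[Only $\alpha=1$ is polynomial]\label{cor:sep}
Fix $\alpha\in[0,1)$, $b>2^{1/(1-\alpha)}$ and $\eps\in(0,1/4)$. Let $L$ be large and put $n=\lfloor L^{(1-\alpha)/50}\rfloor$. There is a task with $N\le L$, response lengths $L$ and $\lceil bL\rceil$, and initial accuracy at least $1-3\eps$, on which the following hold for every $G\ge2$.
\begin{itemize}[nosep,leftmargin=1.5em]
\item With weight $f_\alpha$ and any $\eta\le1$, with probability at least $1-2^{-n/5}$, the accuracy falls to $2^{-n}$ or less and $t_\eps>2^{n/4}$.
\item Dr.\ GRPO with $\eta=n^{-71}$ has $\E\,t_\eps=O(L^2)$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $L_1=L$, $L_2=\lceil bL\rceil$ and $\kappa=b^{1-\alpha}>2$. Its step condition holds because $\eta f_\alpha(L)\le L^{\alpha-1}\le n^{-50}$. Since $76H^2N\le n^{71}$, Theorem~\ref{thm:dr} gives $\E\,t_\eps=O(n^{95})=O(L^2)$.
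\end{proof}

\subsection{Every Length Weighting Eventually Recovers}

Let $f_-$ and $f_+$ be the smallest and largest weights of a response in the task.

\begin{theorem}[Global convergence]\label{thm:conv}
Consider any task, initial policy, weight $f$ and group size $G\ge2$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $\eta>0$, almost surely $p_t\to1$ and
\[
\limsup_{T\to\infty}\frac1{\log T}\sum_{t<T}(1-p_t)\le\frac{12N}{\eta f_-}.
\]
\item Let $\eta f_+\le1/H$ and $\eps,\delta\in(0,1)$. With probability at least $1-\delta$,
\[
t_\eps\le\exp\Big(\operatorname{poly}\Big(N,\ \|\theta_0\|_\infty,\ \log\frac G{\eta f_-\eps\delta}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Here constants may depend on the task and the algorithm. Take a set of children of a fork $s$, with total conditional probability $x$, and let $\Phi$ be the sum of their logits. From \eqref{eq:alg} and $|A_i|\le\sqrt G$,
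\begin{equation}\label{eq:abs}
|\Delta\Phi|\le\eta f_+,\qquad\E|\Delta\Phi|=O\big(d(s)\,x(1-x)\big).
\end{equation}
We use two standard facts. A nonnegative adapted sequence is almost surely summable on the event that its conditional means are summable. A martingale with predictable variance $O(\Lambda_t)$ is almost surely $o(\Lambda_t)$ on the event $\Lambda_t\uparrow\infty$.

\medskip\noindent\textbf{Step 1: Every prefix satisfies $\sum_td_t(s)=\infty$.}

Otherwise, some fork $s$ has this property while one of its children $sa$ does not. By \eqref{eq:abs}, $\theta(s,a)$ converges. For any child $sb$, we then have $\pi(b\mid s)=O(\pi(a\mid s))$ whenever $\theta(s,b)\le0$, with a random constant. By \eqref{eq:abs} again, the increments that $\theta(s,b)$ makes from nonpositive values are absolutely summable. So all logits at $s$ are bounded below. They sum to zero, so they are bounded. Then $\pi(a\mid s)$ is bounded away from zero, a contradiction.

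\medskip\noindent\textbf{Step 2: Accuracy tends to one.}

Call a prefix \emph{live} if it has a correct completion, and \emph{dead} otherwise. We show by backward induction that $q_t(s)\to1$ for live $s$. Only forks with both live and dead children need an argument. Define $x$ and $\Phi$ from the set of live children, and put $\Lambda_t=\sum_{t'<t}d_{t'}(s)x_{t'}(1-x_{t'})$.

The log-odds of $x$ has bounded increments and changes only when a sample passes through $s$. Hence $\E|\Delta x|=O(\Delta\Lambda)$. If $\Lambda_t$ were bounded, then $x$ would converge, and one of $\sum d(s)x$ and $\sum d(s)(1-x)$ would be finite. This contradicts Step 1, so $\Lambda_t\to\infty$.

Note that $p(1-p)r=f(|o|)(R-p)$. By induction, its mean below a live child is at least $(1-p)f_--o(1)$. Below a dead child its mean is at most $-pf_-$. By \eqref{eq:h} and \eqref{eq:drift}, eventually $\E\Delta\Phi\ge\beta\Delta\Lambda$, where $\beta=\eta f_-/4$. With \eqref{eq:abs}, this gives
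\begin{equation}\label{eq:Phi}
\Phi_t\ge(\beta-o(1))\Lambda_t .
\end{equation}
Let $P$ and $W$ be the sums of the positive and negative parts of the dead logits, so that $P=W-\Phi$. Only logits at most $\eta f_+$ can change $W$ in the next step. On the event $\{P\ge K,\ \Phi\ge K\}$, some dead logit and some live logit are at least $K/N$. Each child that can change $W$ then has probability at most $e^{\eta f_+-K/N}\min(x,1-x)$. For a large constant $K$, \eqref{eq:abs} gives $\E|\Delta W|\le\beta\Delta\Lambda$ on this event.

Thus, on this event, $\Delta P$ has conditional variance $O(\Delta\Lambda)$ and eventually has nonpositive conditional mean. The martingale formed from its centered increments on this event is $o(\Lambda_t)$. Summing from the last time at which the event failed gives $P_t=o(\Lambda_t)$. By \eqref{eq:Phi}, the largest live logit exceeds every dead logit by an amount tending to infinity. So $x\to1$, and $q_t(s)\to1$.

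\medskip\noindent\textbf{Step 3: Regret.}

Since the logits sum to zero, $\pi(a\mid s)\le e^{\theta(s,a)}$. By \eqref{eq:abs}, the mean of $e^{-\theta(s,a)}$ grows by $O(1)$ per iteration. Markov's inequality and Borel--Cantelli show that eventually every logit is at least $-3\log t$. If $s$ has $k$ dead children, then $\Phi_t\le3k\log t$, and \eqref{eq:Phi} gives $\Lambda_t\le(3k/\beta+o(1))\log t$. Finally, $1-p$ is the sum of $d(s)(1-x)$ over the live forks, and each $x$ tends to $1$. Summing over these forks proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Count only iterations with a mixed group, and let $\E'$ denote the conditional expectation for such a step. A group is mixed with probability at least $2p(1-p)$, and then $h\ge\eta/(2G)$. Stop when $p\ge1-\eps$, when $\|\theta\|_\infty>\Theta$, or after $J$ steps, where
\[
\Theta=N\Big(\|\theta_0\|_\infty+\log\frac{9NJ}{\eps\delta}\Big).
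\]
Before stopping, the negative part of $\Delta\theta(s,a)$ is at most $1$ and has mean at most
\[
\tfrac12\big(\pi(a\mid s)+d(sa)/(1-p)\big)\le\pi(a\mid s)/\eps .
\]
So $e^{-\theta(s,a)}$ increases in mean by at most $2/\eps$ per step. If $\|\theta\|_\infty>\Theta$, some logit is below $-\Theta/N$. By Markov's inequality, this causes the stop with probability at most $\delta/3$.

Define
\[
m(s)=\frac{d(s)q(s)(1-q(s))}{p(1-p)},\qquad\Gamma(s)=d(s)\operatorname{Cov}(R,r\mid s),\qquad\Psi_s=\sum_a\theta(s,a)q(sa).
\]
Then $f_-m(s)\le\Gamma(s)\le f_+m(s)$. By \eqref{eq:drift} and the law of total covariance,
\[
\E'\sum_aq(sa)\Delta\theta(s,a)=\E'[h]\Big(\Gamma(s)-\sum_a\Gamma(sa)\Big).
\]
The value $q(sa)$ changes only if a sample passes through $sa$, and its log-odds then changes by at most $4H\eta f_+\le4$. Hence $\E'|\Delta q(sa)|\le CG\,m(sa)$, where $C$ now denotes an absolute constant. Together these give
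\[
\E'\Delta\Psi_s\ge\frac{\eta f_-}{2G}\,m(s)-CG\Theta\sum_am(sa),\qquad|\Psi_s|\le N(\Theta+1).
\]
Let $I(s)$ be the expected sum of $m(s)$ over the steps before stopping. At each fork,
\[
I(s)\le B\Big(1+\sum_aI(sa)\Big),\qquad B=\frac{CG^2N\Theta}{\eta f_-}.
\]
The function $m$ vanishes at leaves, is constant along forced tokens, and equals $1$ at the root. So the expected number of steps is at most $NB^H$. Since $B$ is affine in $\log J$, we can achieve $NB^H/J\le\delta/3$ with $\log J$ polynomial in the stated quantities.

Before stopping, $p\ge(Ne^{2\Theta})^{-H}$. The expected number of iterations until the stop is therefore at most $J(Ne^{2\Theta})^H/\eps$. Markov's inequality, applied to the number of steps and to the number of iterations, completes the proof.
\end{proof}

\section{Discussion}

\paragraph{The two ends of the tradeoff are not symmetric.}
Length invariance in the sense of \citet{ding} makes $f$ inversely proportional to the typical size of the score. A score of size $L$ gives $\alpha=0$, and a score of size $\sqrt L$ gives $\alpha=1/2$. Both are covered by Corollary~\ref{cor:sep}. The larger scores that Dr.\ GRPO leaves uncorrected cost only a polynomial factor in the step size. Correcting them response by response can cost an exponential factor in time.

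\paragraph{Practical guidance.}
A common normalizer fixed before the group is sampled, such as a running mean of past lengths, only changes the learning rate. The proof of Theorem~\ref{thm:dr} applies to any such rates in $[\eta_{\min},1/(76H^2N)]$, with $\eta_{\min}$ in the time bound. The overall scale of the update can thus be controlled without losing the guarantee.

\paragraph{Relationship to other analyses.}
\citet{liu} identified the preference of GRPO for long errors, and \citet{fontana} described the bias on shared prefixes. The closest work is that of \citet{schwab}, who studies ascent conditions for length-normalized single-rollout updates and exhibits an early loss followed by recovery. Theorem~\ref{thm:main} shows that such losses can compound exponentially at a constant length ratio.

\citet{suk} prove convergence under an alignment condition on the updates, and collapse under overly large steps. Our collapse occurs at arbitrarily small steps. The use of log-odds in Theorem~\ref{thm:dr} follows their analysis, and the bound $\|\nabla\lambda\|^2\ge1/N$ removes the need for an alignment condition. Unlike the general softmax inequality of \citet{mei}, this bound does not involve the smallest probability of an optimal action. \citet{hou} also observe that standard-deviation normalization acts as a change of time.

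\citet{li} use a chain of delayed switches to show that unbiased softmax policy gradient can take exponential time in discounted MDPs. Theorem~\ref{thm:dr} rules this out for our tasks, so the slowdown here is due to the length weight. \citet{robertson} prove that REINFORCE converges at any constant learning rate. Step 1 of Theorem~\ref{thm:conv}(a) is an analogue of their exploration property, and that theorem extends their conclusion to biased group updates on our tasks. Step 1 of Theorem~\ref{thm:main} is the classical approximation of a curve by one transverse to a contact structure \citep{geiges}, applied to the form $dV+\mu\,d\lambda$.

\paragraph{Limitations.}
The results concern one prompt, tabular logits and plain on-policy gradient steps. They do not cover Adam, KL regularization or shared parameters. The polynomial in Theorem~\ref{thm:dr} is in the number of logits, which for general tasks can be much larger than the response length. The lower bound uses a designed initial policy, requires a small effective step $\eta f$, and has large, unoptimized exponents. It does not say how often collapse occurs in practice. For weight ratios in $(1,2]$ we prove collapse to any constant accuracy, but leave open whether the convergence time is polynomial.

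\section{Conclusion}

For tabular autoregressive policies with outcome rewards, all length weightings reach the same limiting accuracy, but their worst-case convergence times differ exponentially. Dr.\ GRPO is polynomial on every task. Every weight $L^{\alpha-1}$ with $\alpha<1$, including that of GRPO, can unlearn a nearly solved task and need exponential time to recover, even when the response lengths differ by only a constant factor.

\end{document}
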